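# Three Rounds of Message Passing Tell Nodes Apart after DropEdge, above a Sharp Minimum-Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** DropEdge was introduced to keep the nodes of a deep Graph Convolutional Network (GCN) distinguishable. We determine how well a single DropEdge mask lets message passing distinguish them. Consider any random graph with independent edges in which the edges at each node carry collision entropy at least $D$. We prove that two given nodes agree after three rounds of color refinement with probability at most $\exp(-D+O(D^{4/5}))$, whatever the size and structure of the graph. Hence, after DropEdge at rate $p$ on any $N$-node graph of minimum degree $\delta$, three rounds separate all nodes with high probability once
$$\delta\log\frac1{p^2+(1-p)^2}\ge(2+\varepsilon)\log N .$$
In the worst case, neither the constant 2 nor the number of rounds can be reduced. The same bound proves a conjecture of Gaudio, Rácz and Sridhar on randomly perturbed graphs. For graphs of maximum degree $\Delta$, entropy equal to a large multiple of $\log\Delta$ suffices to identify most nodes of large components in $O(\log N)$ rounds. Finally, a suitably chosen GCN with bias and arbitrarily small weights retains these distinctions within each component at infinite depth. The results concern expressive power on the dropped graph, rather than training.

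## 1 Introduction

Graph neural networks describe a node by repeatedly combining messages from its neighbors. For node classification, these descriptions are useful only if different nodes receive different ones. Deep GCNs [3] often fail in this respect, an effect called *over-smoothing* [4]. Oono and Suzuki [5] proved that, under a bound on the weights, the features approach a subspace that records only degrees and connected components.

Huang, Rong, Xu, Sun and Huang [1] extended this analysis to other models. They showed that a GCN with bias approaches a neighborhood of that subspace, the *cuboid*, and suggested that the cuboid may hold further information. Their remedy for over-smoothing is DropEdge [1], [2], which deletes edges at random. They justify it by eigenvalue bounds for the averaged graph, and by the fact that deleting edges cannot reduce the number of components.

Neither argument shows that two nodes end up with different representations. On a connected regular graph, the cuboid has radius zero and all nodes merge. After DropEdge the graph may still be connected and have almost the same spectral gap, as happens for the complete graph. The basic question therefore remains: *on which graphs, at which dropping rates, and after how many layers does DropEdge make the nodes distinguishable?*

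There is one evident obstruction. Two nodes with the same $\delta$ neighbors keep exactly the same edges with probability $(p^2+(1-p)^2)^\delta$, and then no anonymous algorithm can separate them. Message passing might be expected to do much worse than this, because it does not know which neighbor sent which message. We prove that three rounds attain this probability to first order in the exponent, on every graph of minimum degree $\delta$.

The contributions of this paper are the following.

- We prove an optimal collision bound for three rounds of color refinement, valid for arbitrary independent edge probabilities (Theorem 1).
- We deduce the sharp worst-case minimum-degree threshold at which DropEdge separates all nodes (Theorem 2), and a conjecture from [10] (Corollary 1).
- For sparse graphs, we replace $\log N$ in the threshold by a constant times $\log\Delta$. This uses $O(\log N)$ rounds, and leaves out small components and a small expected fraction of the nodes (Theorem 3).
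- We translate these results into statements about the rank of an infinitely deep GCN with bias (Theorem 4 and Corollary 2).

## 2 Related Work

**Over-smoothing.** The contraction estimates of [1], [5] bound from above how different node features can remain. Rusch et al. [16] observed that a bias can keep the Dirichlet energy constant without preserving accuracy. We ask instead which pairs of nodes can be separated.

**Randomness and expressive power.** Message passing is as discriminative as color refinement [6], [7]; see [17] for degree-normalized models. Random node features overcome this limit [14]. Dropping nodes over many runs [13] and probabilistic rewiring [15] can also increase expressive power. Our setting has one uniform edge mask and no added features.

**Color refinement on random graphs.** Babai, Erdős and Selkow [8] proved that color refinement separates all nodes of almost every graph. Czajka and Pandurangan [9] treated sparser Erdős–Rényi graphs $\mathbb G(N,r)$.

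Gaudio, Rácz and Sridhar [10] showed that three rounds suffice for $\mathbb G(N,r)$ when $Nr\ge(1+\varepsilon)\log N$ and $r\le1/2$. They also treated a fixed graph perturbed by $\mathbb G(N,r)$. For this they assumed $\log^2N\ll Nr\ll N/\log^3N$, and that all 2-neighborhoods of the fixed graph have at most $N^{1-\Omega(1)}$ nodes. They conjectured that $Nr\ge(1+\varepsilon)\log N$ is enough and that the class of graphs can be enlarged.

The closest result is by Anastos, Kwan and Moore [11]. They reached this perturbation rate for every fixed graph, with color refinement run until it stabilizes. Their proof uses the expansion of the added edges to explore $N^{1-o(1)}$ nodes. It gives no constant bound on the number of rounds, and this expansion is unavailable when edges are only deleted. Very sparse Erdős–Rényi graphs are treated in [11], [12].

**Borrowed techniques.** Sorting degrees into bins comes from [9], [10]. Extracting fair coins from biased variables is standard in Littlewood–Offord theory. The trees of separated centers in Appendix C follow the counting used for the algorithmic local lemma [18].

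## 3 Preliminaries

### 3.1 Random graphs and collision entropy

Graphs are finite, simple and undirected, with node set $V$ of size $N$. Logarithms are natural. "With high probability" means with probability tending to 1 as $N\to\infty$.

Let $H$ be a random graph in which each pair $e$ is an edge independently with probability $q_e\in[0,1]$. Write $\xi_e$ for the indicator of this event, and put
$$\eta(q)=-\log\big(q^2+(1-q)^2\big),\qquad h_e=\eta(q_e),\qquad w_e=q_e(1-q_e).$$
Thus $h_e$ is the collision entropy of $\xi_e$ and $w_e$ is its variance. Since $h_e=-\log(1-2w_e)$,
$$2w_e\le h_e\le3w_e,\qquad w_e\le\tfrac14,\qquad h_e<1. \tag{1}$$
We set $h_{xx}=w_{xx}=0$ and $h(x,Q)=\sum_{y\in Q}h_{xy}$, and define $w(x,Q)$ in the same way.

**DropEdge** at rate $p\in(0,1)$ on a graph $G$ is the case in which $q_e=1-p$ on the edges of $G$ and $q_e=0$ elsewhere. We call the result $G_{\rm drop}$. A node of degree $d$ in $G$ has entropy $d\,\eta(p)$.

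### 3.2 Color refinement and GCN with bias

**Color refinement** starts from a constant coloring $c_0$ and sets
$$c_{l+1}(x)=\big(c_l(x),\ \{\!\{c_l(y):y\sim x\}\!\}\big),$$
where the double braces denote a multiset. So $c_1$ records the degree, and $c_2$ records the multiset of the neighbors' degrees.

The partition into colors eventually stabilizes. The stable partition is the coarsest *equitable* one, meaning that nodes in the same class have equally many neighbors in each class. On graphs of bounded size, a suitable $l$-layer message-passing network separates exactly the nodes separated by $c_l$ [6], [7]. Input features only refine the colors, so our upper bounds on collision probabilities also hold with features.

**GCN with bias (GCN-b)** is the recursion
$$\mathbf X_{l+1}=\sigma\big(\hat{\mathbf A}\mathbf X_l\mathbf W_l+\mathbf 1\mathbf b_l\big),\qquad \hat{\mathbf A}=\hat{\mathbf D}^{-1/2}(\mathbf A+\mathbf I)\hat{\mathbf D}^{-1/2}.$$
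Here $\sigma$ is ReLU, $\mathbf A$ is the adjacency matrix, and $\hat{\mathbf D}$ is the degree matrix of $\mathbf A+\mathbf I$. On a connected graph, 1 is a simple eigenvalue of $\hat{\mathbf A}$ with eigenvector $\hat{\mathbf D}^{1/2}\mathbf 1$. The norm $\lambda$ of $\hat{\mathbf A}$ on the orthogonal complement of this vector is less than 1 [5].

## 4 Analyses

We first state the general collision bound, then apply it to DropEdge and to deep GCNs. The proofs are in the appendices. The letter $C$ denotes absolute constants.

### 4.1 Collisions in General Random Graphs

The following definition allows the graph to contain nodes with little or no randomness.

**Definition 1 (Entropy layers).** For $D\ge1$, let $V_0=V$ and $V_{i+1}=\{x:h(x,V_i)\ge D\}$.

If every node has entropy at least $D$, then every $V_i$ equals $V$. More generally, a set $U$ with $h(x,U)\ge D$ for all $x\in U$ lies in every $V_i$.

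**Theorem 1 (Three-round collision bound).** *For arbitrary edge probabilities, every $D\ge1$, and distinct $u,v\in V_3$,*
$$\Pr\big[c_3(u)=c_3(v)\big]\le\exp\big(-D+CD^{4/5}\big).$$
*If only $u$ is assumed to lie in $V_3$, the probability is at most $\exp(-D/2+CD^{4/5})$.*

**Remark 1.** The leading term of the first bound is optimal. Suppose that $q_{uv}=0$, that $q_{uy}=q_{vy}$ for all other $y$, and that $h(u,V)=D$. Then $u$ and $v$ have identical neighborhoods with probability exactly $e^{-D}$, in which case no number of rounds separates them.

The difficulty in the proof is that the edges at $u$ and $v$ affect the very colors that should serve as names for their neighbors. We construct coarse versions of $c_2$ that do not change when these edges are resampled, yet still distinguish almost all potential neighbors.

### 4.2 DropEdge to Separate All Nodes

The $\delta$-core of a graph is its largest subgraph of minimum degree at least $\delta$.

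**Theorem 2 (Sharp threshold).** *Fix $\varepsilon>0$. In (a) and (b), both $p$ and $\delta$ may depend on $N$.*

*(a) Suppose $\delta\,\eta(p)\ge(2+\varepsilon)\log N$. For every graph $G$, with probability at least $1-N^{-\varepsilon+o(1)}$, the nodes of the $\delta$-core of $G$ have pairwise distinct colors $c_3$ in $G_{\rm drop}$. In particular, this covers all nodes when $G$ has minimum degree at least $\delta$.*

*(b) Suppose $\delta\,\eta(p)\le(2-\varepsilon)\log N$ and $1\le\delta\le N/2$. There is a graph of minimum degree $\delta$ for which, with high probability, two nodes of $G_{\rm drop}$ have the same color in every round.*

*(c) Suppose $p$ is fixed and $G$ is $\delta$-regular with $\delta=\Theta(\log N)$. With high probability, only $o(N)$ nodes of $G_{\rm drop}$ have a unique color $c_2$.*

**Remark 2.** When $c_3$ is injective, the multiset of colors $c_4$ is an adjacency list of the graph. So, above the minimum-degree threshold, four message-passing layers and a readout can with high probability distinguish $G_{\rm drop}$ from every non-isomorphic graph on $N$ nodes. Higher-order networks then have no further distinguishing power.

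Theorem 1 also proves the conjecture stated after Theorem 1.3 of [10].

**Corollary 1.** *Fix $\varepsilon>0$ and let $(1+\varepsilon)\log N/N\le r\le1/2$. For every graph $G_0$, with high probability $c_3$ is injective on the symmetric difference $G_0\triangle\mathbb G(N,r)$. In particular, its rooted 3-neighborhoods are pairwise non-isomorphic. The same holds for $G_0\cup\mathbb G(N,r)$ if $G_0$ has maximum degree $o(N)$.*

### 4.3 DropEdge on Sparse Graphs

If degrees are bounded, a fixed number of rounds produces only boundedly many colors. Growing depth is therefore necessary. The next theorem shows that logarithmic depth is enough.

**Theorem 3 (Sparse graphs).** *Suppose every node $x$ has $h(x,V)\ge D\ge1$, and has $q_{xy}>0$ for at most $\Delta$ nodes $y$. Let $k=\lceil\log N\rceil$, and call a component of $H$ large if it has at least $k\Delta^{11}$ nodes. Then, for every node $u$,*
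$$\Pr\big[u\text{ lies in a large component and }c_{11k}(u)=c_{11k}(v)\text{ for some }v\ne u\big]\le\Delta^{C}e^{-D+CD^{4/5}}+N^{-2}. \tag{2}$$

**Remark 3.** For DropEdge at a fixed rate on any $\delta$-regular graph, the first term is $(p^2+(1-p)^2)^{(1-o(1))\delta}$ as $\delta\to\infty$, uniformly in $N$. In general, this term is exponentially small in $D$ once $D$ exceeds a large multiple of $\log\Delta$. The appearance of $\log\Delta$ reflects a real obstruction: up to $\Delta$ nodes may share the same $\delta$ neighbors, and at most $2^\delta$ of them can receive unique colors under any mask.

### 4.4 Consequences for Over-Smoothing

For a connected graph, let $\mathcal U$ be the space of vectors that are constant on each stable color class. Let $d_{\mathcal U}$ be the Frobenius distance to the matrices whose columns lie in $\mathcal U$. The next statement adapts the contraction argument of [1], [5] and the simulation arguments of [7], [17].

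**Theorem 4 (Limit of GCN-b).**

*(a) On a connected graph, every GCN-b with $\|\mathbf W_l\|_2\le s$ for all $l$ satisfies $d_{\mathcal U}(\mathbf X_l)\le(s\lambda)^l\,d_{\mathcal U}(\mathbf X_0)$.*

*(b) For every $N$ and $s>0$ there is a GCN-b, with one weight matrix of norm at most $s$ and one bias shared by all layers, that has the following property. On every connected graph with at most $N$ nodes, and for every input, $\mathbf X_l$ is constant for $l\ge N$ and has column space $\mathcal U$.*

So when $s\lambda<1$, the number of stable colors is exactly the largest possible rank of a limit of GCN-b. Since a GCN acts on each component separately, Theorems 2 and 3 give the following.

**Corollary 2.** *Run the network of Theorem 4(b) on $G_{\rm drop}$ to any depth $l\ge N$. If $G$ has minimum degree $\delta$ with $\delta\,\eta(p)\ge(2+\varepsilon)\log N$, then with high probability the node representations within each component are linearly independent. Under the hypotheses of Theorem 3, the sum of (size minus rank) over the large components has expectation at most $N$ times the right side of (2).*

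**Remark 4.** On a connected regular graph, $\dim\mathcal U=1$, so every GCN-b with $s\lambda<1$ merges all nodes. If the degree is above the threshold and the dropped graph stays connected, DropEdge raises the attainable limiting rank from 1 to $N$ with high probability. The number of components, which is the quantity tracked in Theorem 4 of [1], does not change.

### 4.5 Discussions

**DropEdge vs. Random Features.** Random node features hand identifiers to the network directly [14]. With DropEdge, the random bits are visible only through anonymous counts. Theorem 1 shows that, in the worst case over graphs, this costs only a lower-order term in the collision exponent.

**Expressive Power vs. Training.** Our results describe the graph seen under one mask shared by all layers. They apply at test time only if a mask is also used there. We prove no separation margin and do not claim that training finds the separating weights. The constants are large. The network in Theorem 4(b) needs width at most $N$ for one given graph, but our construction for all graphs at once is exponentially wide.

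## 5 Conclusion

Collision entropy controls how well message passing separates the nodes of a random graph with independent edges. For DropEdge, it gives a sharp worst-case minimum-degree threshold, reached in three rounds. With logarithmic depth, a far weaker degree condition identifies most nodes of large components. Within each component, a GCN with bias can retain these distinctions at infinite depth. Whether trained networks make use of them remains open.

## Appendix A: Proof of Theorem 1

By enlarging $C$, we may assume that $D$ exceeds any given absolute constant. In this appendix,
$$R=\lfloor D^{1/5}\rfloor,\qquad k=\lceil300D/R\rceil=O(D^{4/5}),\qquad S=kR\in[300D,301D].$$

For an *offset* $t\in\{0,\dots,R-1\}$, the *bin* of an integer $d$ is $\lfloor(d+t)/R\rfloor$. The bin of a node is the bin of its degree in $H$. Let $g_x(j)$ be the number of neighbors of $x$ in bin $j$. The histogram $g_x$ is a function of $c_2(x)$. Call $x$ and $y$ *$t$-close* if $g_x(j)\ne g_y(j)$ for at most one $j$.

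**Lemma 1.** *Let $T$ be an integer plus a signed sum of independent Bernoulli variables, with variance $\tau$. For every integer $a$,*
$$\Pr[T=a]\le\min\{\tau^{-1/2},\,e^{-\tau+\tau^2}\},\qquad \Pr[T\equiv a \bmod R]\le\frac1R+e^{-8\tau/R^2}.$$

*Proof.* A Bernoulli variable $\xi$ of variance $w$ has $|\mathbb Ee^{i\phi\xi}|^2=1-2w(1-\cos\phi)$. Hence $|\mathbb Ee^{i\phi T}|\le e^{-\tau(1-\cos\phi)}$, and Fourier inversion gives
$$\Pr[T=a]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\tau(1-\cos\phi)}\,d\phi .$$
Since $1-\cos\phi\ge2\phi^2/\pi^2$ on this interval, the right side is at most $\sqrt{\pi/(8\tau)}$. By Hoeffding's lemma applied to $\cos\phi$, it is also at most $e^{-\tau+\tau^2/2}$. The last claim follows by Fourier inversion modulo $R$, because $1-\cos(2\pi j/R)\ge8/R^2$ for $0<j<R$. ∎

**Lemma 2.** *Fix an offset $t$ and distinct nodes $x_1,y_1,\dots,x_k,y_k\in V_2$. The probability that $x_i$ and $y_i$ are $t$-close for every $i$ is at most $e^{-3D}$.*

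*Proof.* We will find many fair coins that change the histograms of the $x_i$ without changing the bin of any other node.

Let $X=\{x_1,\dots,x_k\}$. By (1), each $x\in X$ has $w(x,V_1\setminus X)\ge D/3-k/4\ge D/4$. For $x\in X$ and $z\in V_1\setminus X$, put
$$f_{xz}=\frac{R\,w_{xz}}{w(x,V_1\setminus X)}\le\min\{w_{xz},R/D\}.$$
Put $f_e=0$ for all other pairs. Then $\sum_zf_{xz}=R$ for each $x\in X$. The loads $\mu_z=\sum_{x\in X}f_{xz}$ satisfy $\mu_z\le301$ and $\sum_z\mu_z=S$.

Generate $H$ as follows. Each pair $e$ is independently declared *free* with probability $f_e$. A free pair is decided by a fair coin. A non-free pair is an edge with probability $(q_e-f_e/2)/(1-f_e)$, which lies in $[0,1]$ because $f_e\le\min\{q_e,1-q_e\}$. This produces the correct law. The variance of a non-free pair is
$$\frac{w_e-f_e/2+f_e^2/4}{(1-f_e)^2}\ge\frac{w_e}2 .$$

*Step 1: reveal which pairs are free.* Let $n_a$ be the number of free pairs at node $a$. The variables $n_x$, $x\in X$, are independent, and Chernoff's bound gives $\Pr[n_x<R/2]\le e^{-R/8}$. So, except with probability $2^ke^{-S/16}$, at least half of them are at least $R/2$. In that case
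$$\sum_{x\in X}\min\{n_x,R\}\ge S/4. \tag{3}$$

Fix an absolute integer $L$ with $\sum_{j>L}e^j\,301^{j-1}/j!\le1/16$. The variables $n_z$, $z\notin X$, are independent, and $\Pr[n_z=j]\le\mu_z^j/j!$. Therefore $\mathbb E\exp(n_z\mathbb 1[n_z>L])\le1+\mu_z/16$. By Markov's inequality, except with probability $e^{-S/16}$,
$$\sum_{z\notin X}n_z\mathbb 1[n_z>L]\le S/8. \tag{4}$$

Assume (3) and (4). Select $\min\{n_x,R\}$ free pairs $xz$ at each $x\in X$. Discard those with $n_z>L$ or $z\in\{y_1,\dots,y_k\}$. At least $S/8-kL\ge S/10$ pairs remain.

Fix a maximum cut of $V$ for the weights $w$. Every node sends at least half of its weight across the cut, so every $z\in V_1$ sends at least $D/6$. One side of the cut contains the endpoint $z$ of at least $S/20$ of the remaining pairs. Let $\mathcal P$ be these pairs, and let $Z$ be the set of their endpoints outside $X$. Note that $|Z|\le S$.

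*Step 2: reveal the non-free pairs.* For $z\in Z$, let $d^0_z$ be the number of non-free edges at $z$. The degree of $z$ lies in $[d_z^0,d_z^0+L]$.

First reveal the non-free pairs inside $Z$. The variables $d^0_z$ are then independent. Since $Z$ lies on one side of the cut, each has variance at least $(D/6-L/4)/2\ge D/13$.

Reveal these variables one at a time. Say that $z$ *fails* in either of two cases:

- $d_z^0$ and $d_z^0+L$ lie in different bins;
- $d_z^0$ lies in the bin of $d^0_{z'}$ for an earlier $z'$ such that $xz,xz'\in\mathcal P$ for some $x$.

The first case covers $L$ residues modulo $R$. The second involves at most $LR$ nodes $z'$, hence at most $LR^2$ values. By Lemma 1, the conditional probability of failure is always at most
$$\rho=2L/R+LR^2\sqrt{13/D}=O(D^{-1/10}).$$
So the probability that at least $S/(40L)$ nodes fail is at most $2^S\rho^{S/(40L)}\le e^{-S}$. Otherwise, removing the pairs at failed nodes leaves a set $\mathcal P'$ of at least $S/40$ pairs.

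*Step 3: use the coins of $\mathcal P'$.* The set $\mathcal P'$ was chosen without looking at any fair coin. Reveal everything except its coins. The bin of every node outside $X$ is now determined. Each node of $X$ has at most $R$ undecided pairs, and hence at most two possible bins.

Fix one of the at most $2^k$ assignments of bins to $X$, and compute all histograms using this assignment. Each $g_{y_i}$ is then fixed, because no pair of $\mathcal P'$ meets $y_i$. If $x_i$ has $s_i$ undecided pairs, their coins contribute to $s_i$ different coordinates of $g_{x_i}$. Closeness forces these coins to lie within Hamming distance one of a fixed vector. This has probability at most $(R+1)2^{-s_i}$, independently for each $i$.

Altogether, the probability in the lemma is at most
$$(2^k+1)e^{-S/16}+e^{-S}+(2R+2)^k\,2^{-S/40}\le e^{-3D},$$
since $S\ge300D$ and $k\log R=o(D)$. ∎

We now prove the theorem. Let $\theta=1$ if $u,v\in V_3$, and $\theta=1/2$ if only $u\in V_3$. Give each $y\notin\{u,v\}$ the *mass*
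$$m(y)=(h_{uy}+h_{vy})/2<1 .$$
The set $V_2\setminus\{u,v\}$ has total mass at least $\theta D-1$. So we can fix a subset $Y$ of it with $\theta D-1\le m(Y)\le D$.

**Sets that are not crowded.** For nonempty $K\subseteq Y$, let
$$m^*(K)=\max_{y\in K}m(y),\qquad T_K=\sum_{y\in K}(\xi_{uy}-\xi_{vy}).$$
Call $K$ *crowded* if $m(K)>1/R$ and $m^*(K)<(1-1/R)\,m(K)$. We claim that if $K$ is not crowded, then
$$\max_a\Pr[T_K=a]\le\exp\big(-(1-2/R)\,m(K)\big). \tag{5}$$

Suppose first that some $y\in K$ has $m(y)\ge(1-1/R)m(K)$. By Cauchy–Schwarz, $\Pr[\xi_{uy}-\xi_{vy}=a]\le e^{-m(y)}$ for every $a$. Conditioning on the other terms gives (5).

Otherwise $m(K)\le1/R$. Then every pair $e$ in the sum has $h_e\le2/R$, so $w_e=(1-e^{-h_e})/2\ge(1-1/R)h_e/2$. The variance $\tau$ of $T_K$ therefore satisfies $(1-1/R)m(K)\le\tau\le1/R$, and Lemma 1 gives (5).

**Crowding is rare.** Let $\mathcal B$ be the following event: for some offset $t$, there are disjoint crowded subsets of $Y$ with total mass at least $4k$, each consisting of pairwise $t$-close nodes. We claim that
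$$\Pr[\mathcal B]\le e^{-2D}. \tag{6}$$

Let $\Sigma_t$ be the sum of $\prod_im(x_i)m(y_i)$ over all sequences of distinct nodes $x_1,y_1,\dots,x_k,y_k\in Y$ in which every pair $x_i,y_i$ is $t$-close. Lemma 2 gives $\mathbb E\Sigma_t\le D^{2k}e^{-3D}$.

On $\mathcal B$, build such sequences one pair at a time, taking each pair inside one of the crowded sets. The ordered pairs of distinct nodes in a set $K$ have total weight at least $m(K)(m(K)-m^*(K))$. There are two cases.

- There are at least $k$ crowded sets. At each step one of them is untouched, and it offers weight at least $m(K)^2/R\ge R^{-3}$.
- There are fewer than $k$. At each step their unused mass is at least $2k$. One of them has unused mass at least 2, and it offers weight at least 2.

So $\Sigma_t\ge R^{-3k}$ for some $t$. Markov's inequality gives $\Pr[\mathcal B]\le R\,(D^2R^3)^ke^{-3D}$, which proves (6).

**Labels that ignore the edges at $u$ and $v$.** Reveal the graph $H-u-v$, and let $d'_y$ be the degrees in it. For each $y$, exactly two offsets put $d'_y$ and $d'_y+2$ in different bins. By averaging, we can choose $t$, depending only on $H-u-v$, such that
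$$Y'=\{y\in Y:\ d'_y\text{ and }d'_y+2\text{ lie in the same bin}\}$$
has mass at least $(1-2/R)\,m(Y)$.

Now reveal all remaining pairs except $uy$ and $vy$ for $y\in Y'$. Call the revealed information $\mathcal F$. The hidden pairs are still independent with their original laws, and $\mathcal F$ determines the bin of every node other than $u$ and $v$.

For an integer $j$ and a node $y\notin\{u,v\}$, let the label $\ell_j(y)$ list, for each bin $i\ne j$, the number of neighbors of $y$ in $V\setminus\{u,v\}$ that lie in bin $i$. These labels are determined by $\mathcal F$. So is the partition $\Pi_j$ of $Y'$ into classes of equal label.

Let $\mathcal A_j$ be the event that $c_3(u)=c_3(v)$ and $u$ lies in bin $j$. On $\mathcal A_j$, the node $v$ also lies in bin $j$. Hence $\ell_j(y)=(g_y(i))_{i\ne j}$, which is a function of $c_2(y)$. This has two consequences on $\mathcal A_j$.

1. For each label, $u$ and $v$ have equally many neighbors in $V\setminus\{u,v\}$ with that label. If $u\sim v$, this uses $c_2(u)=c_2(v)$ to remove each from the other's neighborhood. Thus each $T_K$, $K\in\Pi_j$, equals a value determined by $\mathcal F$.
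2. Nodes in the same class of $\Pi_j$ are $t$-close. So, outside $\mathcal B$, the crowded classes of $\Pi_j$ have total mass less than $4k$. Whether this last inequality holds is determined by $\mathcal F$.

Given $\mathcal F$, the variables $T_K$, $K\in\Pi_j$, are independent. By (5),
$$\Pr[\mathcal A_j\setminus\mathcal B\mid\mathcal F]\le\exp\big(-(1-2/R)(m(Y')-4k)\big)\le\exp\big(-\theta D+O(D^{4/5})\big).$$

Finally, given $\mathcal F$, the degree of $u$ has variance at most $m(Y)\le D$. By Bernstein's inequality, it lies within $10D$ of its conditional mean except with probability $2e^{-10D}$. This leaves at most $20D+1$ values of $j$. Summing over them and adding (6) proves Theorem 1. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Part (a).* Take $D=(2+\varepsilon)\log N$. The $\delta$-core lies in $V_3$. Apply Theorem 1 and sum over at most $N^2$ pairs.

*Part (b).* Take the complete bipartite graph with sides of size $\delta$ and $n=N-\delta\ge N/2$. After DropEdge, the $n$ nodes of the second side have independent neighborhoods with a common law $P$. Put $\kappa=\sum_aP(a)^2=e^{-\delta\eta(p)}$.

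The number of pairs of these nodes with equal neighborhoods has mean $\mu=\binom n2\kappa\to\infty$. Its variance is at most
$$\mu+n^3\sum_aP(a)^3\le\mu+n^3\kappa^{3/2}=O(\mu^{3/2}).$$
By Chebyshev's inequality, such a pair exists with high probability. Its two nodes have equal colors in every round.

*Part (c).* We use the counting argument of [10]. Call a node *typical* if each of its neighbors in $G$ has degree within $\sqrt\delta\log\delta$ of $(1-p)\delta$ in $G_{\rm drop}$. By Hoeffding's inequality, a node is atypical with probability at most $2\delta e^{-2\log^2\delta}=o(1)$. So with high probability only $o(N)$ nodes are atypical. On typical nodes, $c_2$ takes at most $(\delta+1)^{2\sqrt\delta\log\delta+1}=N^{o(1)}$ values. ∎

*Corollary 1.* In both models, every node lies in $(1-o(1))N$ pairs of entropy $\eta(r)$. The function $\eta$ increases on $[0,1/2]$ and satisfies $\eta(r)\ge2r(1-r)$. So, for large $N$, every node has entropy at least $(2+\varepsilon)\log N$. Theorem 1 and a union bound show that $c_3$ is injective with high probability. The rooted 3-neighborhood of a node determines its color $c_3$. ∎

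## Appendix C: Proof of Theorem 3

Let $G$ be the graph of pairs with $q_e>0$. By (1), $\Delta\ge2$. By enlarging $C$, we may assume that $D$ is large and that $\Delta\le e^{D/10^4}$, since otherwise (2) is trivial. Distances are measured in $H$ unless stated otherwise.

**Lemma 3.** *Fix nodes $x_i\ne y_i$ for $1\le i\le n$. The probability that the $x_i$ have pairwise distance at least 11 and that $c_3(x_i)=c_3(y_i)$ for all $i$ is at most $e^{-nD/100}$.*

*Proof.* On this event, each $y_i$ is within distance 5 of at most one $x_{i'}$. Join $i$ to $i'$ when this happens and $i\ne i'$. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is 3-colorable. Hence some set $I$ of at least $n/3$ indices satisfies
$$\operatorname{dist}\big(x_i,\{x_{i'},y_{i'}\}\big)\ge6\qquad\text{for all distinct }i,i'\in I. \tag{7}$$

For a fixed set $I$ and $i\in I$, let $E_i$ be the union of the balls of radius 2 around $x_{i'}$ and $y_{i'}$, over all $i'\in I$ with $i'<i$. For any $E\subseteq V$, define
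$$U_0(E)=V\setminus E,\qquad U_{j+1}(E)=\{x\notin E:\ h(x,U_j(E))\ge D/2\}.$$
Call $i$ *fresh* if $x_i\in U_3(E_i)$.

On the event of the lemma, there are sets $J\subseteq I$ such that (7) holds, $|J|\ge n/6$, and either all or none of the indices in $J$ are fresh. There are at most $3^n$ choices of $(I,J)$. Fix one.

*Case 1: all indices in $J$ are fresh.* Explore the balls in increasing order of index, so that just before step $i$ exactly the pairs meeting $E_i$ have been revealed. They determine $E_i$, whether $i$ is fresh, and the colors $c_3(x_{i'})$ and $c_3(y_{i'})$ for all earlier $i'\in I$.

Conditionally, $H$ again has independent edges, and the revealed pairs have entropy zero. For $j\ge1$, its entropy layers with parameter $D/2$ are the sets $U_j(E_i)$. By the second part of Theorem 1, a fresh index has $c_3(x_i)=c_3(y_i)$ with conditional probability at most $e^{-D/5}$. So this case has probability at most $e^{-|J|D/5}$.

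*Case 2: no index in $J$ is fresh.* We claim that each $i\in J$ has a node $z_i$ within distance 2 of $x_i$, and a level $j_i\in\{0,1,2\}$, such that $Q_i=V\setminus U_{j_i}(E_i)$ satisfies
$$h(z_i,Q_i)\ge D/2,\qquad z_i\text{ has no neighbor in }Q_i. \tag{8}$$

Indeed, (7) gives $\operatorname{dist}(x_i,E_i)\ge4$. Any node outside $E_i\cup U_{j+1}(E_i)$ has entropy at least $D/2$ towards $V\setminus U_j(E_i)$. Start at $x_i$ with $j=2$. If the current node has no neighbor in $V\setminus U_j(E_i)$, stop. Otherwise move to such a neighbor and decrease $j$ by one. The process stops by $j=0$, since no node within distance 2 of $x_i$ lies in $E_i$ or has a neighbor there. This proves the claim.

By (7), the nodes $z_i$ are distinct and pairwise non-adjacent. Also, $E_i$ contains no $z_{i'}$ with $i'\ge i$. Each $z_i$ is within distance 2 of $x_i$ in $G$, so there are at most $(6\Delta^2)^n$ choices of all the $z_i$ and $j_i$. Fix one, and let $Z=\{z_i:i\in J\}$.

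Let $\tilde Q_i$ be the set $Q_i$ computed after deleting all edges at the nodes $z_{i'}$ with $i'\ge i$. On the event under consideration, this deletion does not change $E_i$, so $\tilde Q_i=Q_i$.

First reveal the pairs inside $Z$ and the pairs disjoint from $Z$. Since $1-q_e\le e^{-w_e}$, the set $Z$ contains no edge with probability at most $\exp(-\frac12\sum_{i\in J}w(z_i,Z))$.

Then reveal the pairs from $z_i$ to $V\setminus Z$, in increasing order of $i$. The set $\tilde Q_i$ is known before step $i$. By (1), condition (8) requires $w(z_i,\tilde Q_i\setminus Z)\ge D/6-w(z_i,Z)$. So (8) holds for $\tilde Q_i$ with conditional probability at most $\exp(-\max\{0,\,D/6-w(z_i,Z)\})$. The product of all these bounds is at most $e^{-|J|D/12}$.

Combining the two cases, the probability in the lemma is at most
$$3^n\big(1+(6\Delta^2)^n\big)e^{-nD/72}\le e^{-nD/100}.\qquad∎$$

Now suppose that $u$ lies in a large component and that $c_{11k}(u)=c_{11k}(v)$ for some $v\ne u$. A ball of radius 10 has fewer than $\Delta^{11}$ nodes. We can therefore choose centers $x_1=u,x_2,\dots,x_k$, each at distance exactly 11 from the set of earlier ones. Give each new center an earlier one at distance 11 as its parent. This defines a tree rooted at $u$, of depth at most $k-1$.

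If $c_{l+1}(x)=c_{l+1}(y)$ and $x'\sim x$, then some $y'\sim y$ has $c_l(x')=c_l(y')$. Apply this repeatedly along the tree, starting from $y_1=v$. We obtain nodes $y_i$ with $c_3(x_i)=c_3(y_i)$, where each $y_i$ with $i>1$ is joined to the partner of its parent by a walk of length 11.

Suppose first that $x_i\ne y_i$ for all $i$. The set of pairs $(x_i,y_i)$ is specified by $v$, a rooted plane tree on $k$ vertices, and two walks of length 11 in $G$ for each tree edge. There are at most $N(4\Delta^{22})^k$ choices. By Lemma 3, this case has probability at most
$$N\big(4\Delta^{22}e^{-D/100}\big)^k\le Ne^{-kD/200}\le N^{-2}.$$

Otherwise, take a center with $x_i=y_i$ of least depth $j\ge1$. Its $j$ proper ancestors give pairs of distinct nodes with equal colors $c_3$, one of which is $(u,v)$. These pairs are specified by a single walk of length $22j$ in $G$, going from $u$ down to $x_i=y_i$ and back up to $v$. By Theorem 1 and Lemma 3, this case has probability at most
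$$\sum_{j\ge1}\Delta^{22j}\min\big\{e^{-D+CD^{4/5}},\,e^{-jD/100}\big\}\le200\,\Delta^{4400}e^{-D+CD^{4/5}}+\sum_{j>200}e^{-jD/200}.$$
The last sum is at most $e^{-D}$. Enlarging $C$ gives (2). ∎

## Appendix D: Proof of Theorem 4

The stable partition is equitable, and degrees are constant on its classes. Hence $\mathcal U$ contains $\mathbf 1$ and $\hat{\mathbf D}^{1/2}\mathbf 1$, and is preserved by $\hat{\mathbf A}$ and by $\sigma$.

*Part (a).* Let $\mathbf P$ be the orthogonal projection onto $\mathcal U$. The columns of $\sigma(\hat{\mathbf A}\mathbf P\mathbf X_l\mathbf W_l+\mathbf 1\mathbf b_l)$ lie in $\mathcal U$. Since $\sigma$ is 1-Lipschitz and $\mathcal U^\perp$ is orthogonal to $\hat{\mathbf D}^{1/2}\mathbf 1$,
$$d_{\mathcal U}(\mathbf X_{l+1})\le\|\hat{\mathbf A}(\mathbf I-\mathbf P)\mathbf X_l\mathbf W_l\|_F\le s\lambda\,d_{\mathcal U}(\mathbf X_l).$$

*Part (b).* First fix one connected graph, and put $\mathbf g_1=\mathbf 1$. For as long as possible, choose a vector
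$$\mathbf g_{r+1}=\sigma\Big(\hat{\mathbf A}\sum_{i\le r}a_i\mathbf g_i+b\mathbf 1\Big)$$
outside the span of $\mathbf g_1,\dots,\mathbf g_r$. By positive homogeneity of $\sigma$, we may require $\|a\|_2\le s/N$ at each step. The process ends with at most $N$ vectors, spanning a space $\mathcal U'\subseteq\mathcal U$.

Choose $\mathbf g\in\mathcal U'$ so that $\hat{\mathbf A}\mathbf g$ separates every two nodes that some vector of $\hat{\mathbf A}\mathcal U'$ separates. This only requires avoiding finitely many proper subspaces. Let $\mathcal U''$ be the space of vectors that are constant on the level sets of $\hat{\mathbf A}\mathbf g$.

The functions $t\mapsto\sigma(t+b)$ span all functions on any finite set of reals. Since the process has ended, it follows that
$$\hat{\mathbf A}\mathcal U'\subseteq\mathcal U''\subseteq\mathcal U' .$$
So $\mathcal U''$ is invariant under $\hat{\mathbf A}$. It therefore contains $\lim_l\hat{\mathbf A}^l\mathbf 1$, which is a positive multiple of $\hat{\mathbf D}^{1/2}\mathbf 1$. Thus degrees are constant on the level sets, and $\mathbf A=\hat{\mathbf D}^{1/2}\hat{\mathbf A}\hat{\mathbf D}^{1/2}-\mathbf I$ preserves $\mathcal U''$. The level sets then form an equitable partition, which refines the stable one. Hence $\mathcal U\subseteq\mathcal U''$, and so $\mathcal U'=\mathcal U$.

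Use one channel for each $\mathbf g_i$, with zero incoming weights and bias 1 for the first. The coefficients form a strictly triangular weight matrix of norm at most $s$. For every input, channel $i$ equals $\mathbf g_i$ from layer $i$ onwards.

Finally, take the block-diagonal sum of these networks over the finitely many connected graphs with at most $N$ nodes. Its weight matrix still has norm at most $s$. On any one of these graphs, every block is constant from layer $N$ onwards. Its columns then lie in $\mathcal U$, because they are built from $\mathbf 1$ by operations that preserve $\mathcal U$. The block designed for that graph spans $\mathcal U$. ∎
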